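# Near-Global Optimization of Two-Layer ReLU Networks: Optimal Pattern Sampling and Linear-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer ReLU artificial neural network (ANN) with weight decay can be trained by a convex program that has one block of variables per activation pattern. In practice, only a random sample of the patterns is kept. Bai, Gautam, and Sojoudi proved that once the sample size is linear in the number $n$ of training points, one more pattern is unlikely to help. Their theorem does not bound the distance to the global optimum. We bound this distance for arbitrary data and every non-negative convex loss, using a new sampler that projects random points onto a zonotope built from the data. Let $r$ be the rank of the data, and let $\Lambda$ be the inverse regularization strength, normalized by the scales of the data and the loss. A relative gap of $\epsilon$ is reached with $O(\Lambda/(\epsilon\sqrt r))^{(r-1)/2}$ patterns when $r\le\Lambda^2$, and with $\exp(O(\Lambda^2/\epsilon))$ patterns for every $r$. Neither count depends on $n$, and both are optimal among label-independent samplers, up to the absolute constants inside $O(\cdot)$. Gaussian sampling needs twice the first exponent and has no dimension-free bound. For Lipschitz or smooth losses, we obtain an approximation scheme whose total running time is linear in the size of the data. Its exponent $\Lambda^2/\epsilon$ is optimal among all algorithms under the Gap Exponential Time Hypothesis.

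## 1. Introduction

Training an ANN is a non-convex problem, and local search gives no general guarantee on the quality of its output. For one ReLU hidden layer with weight decay, Pilanci and Ergen [15] found an equivalent convex program. It has one block for each activation pattern of the data, and the number of patterns can grow as $n^{r-1}$. They therefore suggested keeping only the patterns of a few Gaussian weight vectors.

Bai, Gautam, and Sojoudi [2, Theorem 2.2] analyzed this heuristic. With a number of patterns linear in $n$, a further random pattern is unlikely to lower the objective. They also solved the sampled program by the alternating direction method of multipliers (ADMM), at cost $O(n^2d^2)$ per iteration in dimension $d$. Three questions remain:

- **Optimality gap:** Rare patterns can matter greatly. How many patterns make the sampled optimum close to the *global* optimum?
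- **Sampling distribution:** Are Gaussian weight vectors the right choice?
- **Total complexity:** Can near-global optimality be reached in linear time, with no hidden condition number?

This paper answers these questions for worst-case data. The answers involve a parameter $\Lambda$, defined in Section 2.2. For inputs of norm at most one and an average of 1-Lipschitz losses, one can take $\Lambda=1/\beta$, where $\beta$ is the regularization strength. Table 1 compares the guarantees.

**Table 1.** Guarantees for convex training with a subset of the patterns. Here $A=\epsilon^{-1}\min\{\Lambda/\sqrt r,\ \Lambda^2/r\}$.

| Method | Data | Number of patterns | Ratio to the global optimum |
|---|---|---|---|
| Enumeration [15] | any | $2r(e(n-1)/r)^r$ | $1$ |
| Gaussian sampling [2] | any | linear in $n$ | not bounded |
| Gaussian sampling [11] | Gaussian, $n/d$ fixed | $O(n)$ | $O(\sqrt{\log n})$ |
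| Net of the sphere (folklore) | any | $O(\Lambda/\epsilon)^{r-1}$ | $1+\epsilon$ |
| **This work**, $r\le\Lambda^2/\epsilon$ | any | $\Theta(A)^{(r-1)/2}$ | $1+\epsilon$ |
| **This work**, unrestricted $r$ | any | $\exp(\Theta(\Lambda^2/\epsilon))$ | $1+\epsilon$ |

The closest later work is by Kim and Pilanci [11], who bounded the gap for the squared loss on Gaussian data. Their result covers very weak regularization, where ours requires exponentially many patterns, so neither result contains the other. Mishkin et al. [13] developed faster solvers for the sampled program. Wang and Pilanci [18] proved that approximate training is NP-hard through Max-Cut, and gave constant-factor algorithms for structured data.

A parallel line of work gives additive guarantees for norm-constrained models in time exponential in $1/\epsilon^2$ or worse [9, 19]. This exponent is conditionally necessary even for one ReLU [9]. The exponent $1/\epsilon$ was known for realizable labels [9] and for predictors that are not ANNs [8]. We show that for a fixed weight decay, the exponent $1/\epsilon$ suffices to output a near-optimal ANN for arbitrary labels.

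Several ideas are borrowed. The link between the dual constraint and zonotopes appears in [1, 18]. Projecting a net onto a convex body to gain a square in accuracy is due to Dudley [7] and to Bronshtein and Ivanov [4]. The high-dimensional sampler uses Maurey's empirical method [16]. When all dual variables have one sign, the dual constraint is a norm maximization over a zonotope, for which approximation schemes are known [17]. Training produces both signs, and handling them is the purpose of our projection step.

Our contributions are as follows:

- A sampler whose patterns give a $(1+\epsilon)$-approximation of the global optimum (Section 2);
- A linear-time training algorithm with a guarantee of the same form (Section 3);
- Lower bounds for label-independent samplers, for Gaussian sampling, and for arbitrary algorithms (Section 4).

### 1.1. Notations

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$ and rank $r\ge1$. An ANN with weights $(u_j,\alpha_j)_{j=1}^m$ has output $\hat y=\sum_j(Xu_j)_+\alpha_j$ and *path norm* $B=\sum_j\|u_j\||\alpha_j|$. Biases can be included through a constant column of $X$. The loss $\ell(\hat y)=\ell(\hat y,y)$ is a convex function from $\mathbb R^n$ to $[0,\infty)$.

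The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. We write $\mathbb B$ for the unit ball of the row space of $X$, and $\bar a=a/\|a\|$ with $\bar0=0$. For $\lambda\in\mathbb R^n$, define
$$\phi_\lambda(u)=\lambda^\top(Xu)_+,\qquad M(\lambda)=\max_{\|u\|=1}|\phi_\lambda(u)|.$$

## 2. Convex ANN Training with Projected Sampling

### 2.1. Prior Work – Sampled Convex Training

For $\beta>0$, the training problem with unrestricted width is
$$p^\star=\min_{m,\,(u_j,\alpha_j)}\ \ell\Big(\sum_{j=1}^m(Xu_j)_+\alpha_j\Big)+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big).\tag{2.1}$$
The minimum is attained with $m\le n+1$ [15]. Rescaling each neuron shows that $p^\star$ is also the minimum of $\ell(\hat y)+\beta B$, and we use this form throughout.

A *pattern* is a diagonal 0/1 matrix $D$, and its *cone* is $\mathcal K_D=\{u:(2D-I_n)Xu\ge0\}$. Given patterns $D_1,\dots,D_{P_s}$ with $P_s\ge1$, the sampled program of [2, 15] is
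$$p_s^\star=\min_{v_h,w_h\in\mathcal K_{D_h}}\ \ell\Big(\sum_{h=1}^{P_s}D_hX(v_h-w_h)\Big)+\beta\sum_{h=1}^{P_s}\big(\|v_h\|+\|w_h\|\big).\tag{2.2}$$
Since $DXu=(Xu)_+$ on $\mathcal K_D$, every feasible point describes an ANN with the same cost. Hence $p_s^\star\ge p^\star$. *Gaussian sampling* takes $D_h=\operatorname{diag}([Xa_h\ge0])$ with independent gate vectors $a_h\sim\mathcal N(0,I_d)$.

### 2.2. A Projected Sampling Algorithm

Fix numbers $L_k\ge0$ that bound the absolute value of the $k$th entry of every subgradient of $\ell$ on the box
$$\{\hat y:\ |\hat y_j|\le\|x_j\|\,\ell(0)/\beta\ \text{ for all }j\}.$$
Such numbers exist for every finite convex loss. For the averaged hinge, logistic, or absolute loss, one can take $L_k=1/n$. Define
$$W=\sum_kL_k\|x_k\|,\qquad\Lambda=\frac W\beta,\qquad \mathcal Z=\Big\{\sum_kc_kL_kx_k:\ c\in[0,1]^n\Big\}.$$
By enlarging the $L_k$, we may assume $\Lambda\ge1$. For $0<\epsilon\le1/2$, set
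$$A=\frac1\epsilon\min\Big\{\frac\Lambda{\sqrt r},\frac{\Lambda^2}r\Big\},\qquad J=\Big\lceil\frac{72\Lambda^2}\epsilon\Big\rceil,\qquad N=\begin{cases}15\,(450A)^{(r-1)/2}&\text{if }r\le\Lambda^2/\epsilon,\\ 2^{J+1}&\text{otherwise.}\end{cases}\tag{2.3}$$
Since $rA\le\Lambda^2/\epsilon$, we have $\log N=O(\Lambda^2/\epsilon)$ in both cases.

**Algorithm 1 (Convex training with projected sampling).**

1. Draw $g_1,\dots,g_{P_s}$ independently, as follows.
   - If $r\le\Lambda^2/\epsilon$, draw $g$ uniformly from the ellipsoid $\mathcal E=5(\Sigma+W^2I/r)^{1/2}\,\mathbb B$, where $\Sigma=W\sum_kL_k\|x_k\|\bar x_k\bar x_k^\top$.
   - Otherwise, set $g=\frac{2W}J\sum_{j=1}^Jb_j\bar x_{k_j}$. Here the $b_j$ are fair 0/1 coins, $\mathbb P\{k_j=k\}=L_k\|x_k\|/W$, and all draws are independent.
2. Set $a_h=g_h-\Pi_{\mathcal Z}(g_h)$ and $D_h=\operatorname{diag}([Xa_h\ge0])$.
3. Solve (2.2).

The following theorem is our main result.

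**Theorem 2.1.** *Let $0<\epsilon\le1/2$ and $0<\xi<1$. If $P_s\ge N\log(N/\xi)$, then with probability at least $1-\xi$, Algorithm 1 satisfies*
$$p^\star\le p_s^\star\le(1+\epsilon)\,p^\star .$$
*This holds simultaneously for all losses and labels that obey the bounds $L_k$. On the same event, one subset of at most $N$ of the patterns suffices for all of them.*

The proof is given in Appendix A.2. Whereas [2, Theorem 2.2] controls the effect of one more random pattern, Theorem 2.1 controls the effect of adding all remaining patterns at once. For fixed $\Lambda$, the relative gap achievable with $P$ patterns is $O(P^{-2/(r-1)})$ at any fixed rank $r\ge2$, and $O(1/\log P)$ uniformly in $n$ and $d$.

The theorem follows from the next proposition, proved in Appendix A.1. The proposition makes no reference to the loss and holds for any weights $L_k\geq 0$ with $\Lambda\geq1$.

**Proposition 2.2.** *If $P_s\ge N\log(N/\xi)$, then with probability at least $1-\xi$ there is a set $\mathcal I$ of at most $N$ indices, with $\|a_h\|\ge\beta/4$ for $h\in\mathcal I$, such that*
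$$M(\lambda)\le(1+\epsilon)\max\Big\{\beta,\ \max_{h\in\mathcal I}|\phi_\lambda(\bar a_h)|\Big\}\quad\text{whenever }|\lambda_k|\le L_k\text{ for all }k.\tag{2.4}$$

To see why the projection helps, note that $\phi_\lambda$ can have a kink at its maximizer. A small error in the gate then causes a first-order loss. Adding the support function of $\mathcal Z$ makes every $\phi_\lambda$ in (2.4) convex, so this one zonotope accounts for the concave kinks of all of them. Step 2 pulls the gates toward these kinks, and the loss becomes second order.

## 3. A Linear-Time Algorithm for Near-Global ANN Training

The sampler leads to an algorithm that needs neither exact projections nor an exact solution of (2.2). We count real arithmetic operations, elementary functions, and random draws at unit cost. We assume that a value and a subgradient of $\ell$ cost $O(nd)$.

**Theorem 3.1.** *Let $0<\epsilon\le1/2$ and $0<\xi<1$, and suppose that one of the following holds.*

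*(a) The subgradient bounds $L_k$ hold on all of $\mathbb R^n$, and $\Lambda=W/\beta\geq 1$.*

*(b) The gradient of $\ell$ is $\mu$-Lipschitz, and $\Lambda=\max\{1,\sqrt{2\mu\ell(0)}\,\|X\|_F/\beta\}$.*

*Define $N$ by (2.3). With probability at least $1-\xi$, an ANN with objective at most $(1+3\epsilon)p^\star$ can be computed in time*
$$nd\cdot N\cdot(\Lambda/\epsilon)^{O(1)}\log^2(2/\xi)\ \le\ nd\cdot e^{O(\Lambda^2/\epsilon)}\log^2(2/\xi).$$

The proof is given in Appendix A.3. Case (a) includes the hinge and cross-entropy losses. Case (b) includes the squared loss $\frac1{2n}\|\hat y-y\|^2$, for which $\Lambda\le\max\{1,1/\beta\}$ when $\|x_k\|,|y_k|\le1$. The bound covers the whole computation, and the comparison is with the optimum of the non-convex problem (2.1).

## 4. Lower Bounds

### 4.1. Label-Independent Sampling

A *label-independent rule* is any randomized procedure that selects $P_s$ patterns from $(X,\beta,\epsilon)$. Gaussian sampling and Algorithm 1 are examples. We test such rules on the loss $\frac1n\|\hat y-y\|_1$, with $\beta=1/\Lambda$ and data of rank at most $r$ satisfying $\frac1n\sum_k\|x_k\|\le1$. A rule *succeeds* if, on each such instance, $p_s^\star\le(1+\epsilon)p^\star$ with probability at least $1/2$.

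**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that for $r\ge2$, $\Lambda\ge8$, and $0<\epsilon\le1/2$, every successful label-independent rule satisfies*
$$P_s\ge\tfrac12(c_1A)^{(r-1)/2}.$$
*If $r\ge c_2\Lambda^2/\epsilon$, it also satisfies $P_s\ge\exp(c_2\Lambda^2/\epsilon-3)$.*

Thus both cases of (2.3) are sharp jointly in $r$, $\Lambda$, and $\epsilon$, up to an absolute constant in the base or in the exponent, respectively.

### 4.2. Gaussian Sampling

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that Gaussian sampling succeeds. Then $P_s\ge\frac12(16\epsilon)^{-(r-1)/2}$. If $\Lambda\ge11\sqrt r$, then also*
$$P_s\ge\tfrac12(A/61)^{r-1}.$$

Both theorems are proved in Appendix A.4. By the first bound, Gaussian sampling has no dimension-free guarantee for $\epsilon<1/16$. By the second, it needs roughly the square of the optimal number of patterns. Theorem 2.1 therefore could not come from a sharper analysis of the sampler in [2].

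### 4.3. Arbitrary Algorithms

An algorithm that reads the labels is not subject to Theorem 4.1. To treat it, we use the following hypothesis. It follows from the randomized Gap Exponential Time Hypothesis [6, 12] through the standard linear-size gap-preserving reductions [14].

**Hypothesis 4.3.** *There are constants $\Delta\in\mathbb N$ and $\gamma,c\in(0,1]$ with the following property. Given an integer $\chi$ and a graph with $V$ vertices and maximum degree at most $\Delta$, no bounded-error algorithm with running time $O(2^{cV})$ distinguishes a maximum cut of at most $\chi$ from one of at least $\chi+\gamma V$.*

**Theorem 4.4.** *Under Hypothesis 4.3, there is $c_3>0$ such that no bounded-error algorithm finds a $(1+\epsilon)$-optimal ANN for the hinge loss in time $e^{c_3\Lambda^2/\epsilon}$ times a polynomial in the input size. This remains true if $\Lambda$ is bounded by a suitable constant, or if $\epsilon$ is a suitable constant.*

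The proof, in Appendix A.5, follows [18] in starting from Max-Cut. It adds a coordinate that trades $\Lambda$ against $\epsilon$. Related barriers for zonotope norm maximization appear in [5].

## 5. Concluding Remarks

We determined, up to constants in the base or exponent, how many label-independent activation patterns convex training needs to approach the global optimum. One projection per gate attains this number. It halves the exponent of Gaussian sampling and gives a bound that does not depend on the dimension.

The bounds become very large for weak regularization on high-rank data, and Section 4 shows that this is unavoidable in the worst case. Our results are theoretical. Whether projected gates also help at the small sample sizes used in practice remains to be tested.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.2

We work in the row space of $X$. It contains every $g_h$, and $\phi_\lambda(u)$ depends only on the component of $u$ in it. The support function of $\mathcal Z$ is
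$$S(a)=\max_{s\in\mathcal Z}s^\top a=\sum_kL_k(x_k^\top a)_+.$$
A point $s\in\mathcal Z$ equals $\Pi_{\mathcal Z}(g)$ if and only if $s^\top(g-s)=S(g-s)$. Set
$$t=\max\{\beta,\ W/\sqrt r\},\qquad\delta=\sqrt{\epsilon t\beta}.$$

Call $(\lambda,u)$ *admissible* if $|\lambda_k|\le L_k$ for all $k$, $\|u\|=1$, and $\phi_\lambda(u)=M(\lambda)\ge\beta$. For such a pair, write $M=M(\lambda)$ and define
$$q=\sum_{k:\,x_k^\top u>0}(\lambda_k+L_k)x_k\in2\mathcal Z,\qquad s=q-Mu.$$
We call $s+tu$ the *target* of the pair. Because $\lambda_k+L_k\ge0$,
$$q^\top a\le\phi_\lambda(a)+S(a)\quad\text{for all }a,\text{ with equality at }a=u.\tag{A.1}$$

**Lemma A.1.** *We have $s\in\mathcal Z$. If $\|g-(s+tu)\|\le\delta$, then $a=g-\Pi_{\mathcal Z}(g)$ satisfies $\|a\|\ge\beta/4$ and $\phi_\lambda(\bar a)\ge M/(1+\epsilon)$.*

*Proof.* By (A.1), $q^\top a\le M\|a\|+S(a)$ for all $a$. Hence $q\in\mathcal Z+M\mathbb B$, say $q=s_0+Mu_0$. The equality $q^\top u=S(u)+M$ forces $u_0=u$ and $s_0^\top u=S(u)$. Thus $s=s_0\in\mathcal Z$ and $s^\top u=S(u)$.

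Let $b=\Pi_{\mathcal Z}(g)-s$ and $c=a-tu$, so that $\|b+c\|\le\delta$. We have $b^\top u\le0$ and $b^\top a=S(a)-s^\top a\ge0$. Therefore
$$0\le b^\top a\le b^\top c,\qquad\|c\|^2+2b^\top c\le\delta^2.\tag{A.2}$$
In particular, $\|a\|\ge t-\delta\ge t(1-\sqrt\epsilon)\ge\beta/4$.

By (A.1) and (A.2),
$$\phi_\lambda(a)\ge q^\top a-S(a)=Mu^\top a-b^\top a\ge Mu^\top a-b^\top c.$$
Now use $2t\,u^\top a=\|a\|^2+t^2-\|c\|^2$, together with $1\le t/\beta$ and $t/M\le t/\beta$:
$$\frac{2t}M\phi_\lambda(a)\ \ge\ \|a\|^2+t^2-\frac t\beta\big(\|c\|^2+2b^\top c\big)\ \ge\ \|a\|^2+(1-\epsilon)t^2\ \ge\ 2t\sqrt{1-\epsilon}\,\|a\|.$$
Finally, $\sqrt{1-\epsilon}\ge1/(1+\epsilon)$ for $\epsilon\le1/2$. ∎

Let $g$ be one draw from Step 1. Put $Y=\Pi_{\mathcal Z+t\mathbb B}(g)$ if $r\le\Lambda^2/\epsilon$, and $Y=g$ otherwise. Whenever $Y\ne g$, we have $Y=\Pi_{\mathcal Z}(g)+t\bar a$, where $a=g-\Pi_{\mathcal Z}(g)$ and $\|a\|>t$. In all cases, therefore,
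$$g-\Pi_{\mathcal Z}(g)\ \text{ is a multiple of }\ Y-\Pi_{\mathcal Z}(Y)\ \text{ by a factor of at least one}.\tag{A.3}$$

**Lemma A.2.** *Every target $p=s+tu$ satisfies $\mathbb P\{\|Y-p\|\le\delta/3\}\ge1/N$.*

*Proof.* **Case 1: $r\le\Lambda^2/\epsilon$.** Consider the cylinder
$$\mathcal C=\{s+t'u+e:\ t\le t'\le2t,\ e\perp u,\ \|e\|\le\delta/3\}.$$
Each point $s+t'u$ of its axis has projection $p$ on $\mathcal Z+t\mathbb B$. Projections are non-expansive, so $g\in\mathcal C$ implies $\|Y-p\|\le\delta/3$.

We claim that every point of $\mathcal C$ has the form $\sum_kc_kL_kx_k+e'$ with $|c_k|\le4$ and $\|e'\|\le3W/\sqrt r$. If $t=W/\sqrt r$, take $e'=t'u+e$. If $t=\beta$, then $\delta=\beta\sqrt\epsilon\le W/\sqrt r$, and we take $e'=e$. In this case
$$s+t'u=(1-t'/M)s+(t'/M)q,\qquad 0\le t'/M\le2,$$
so the coefficients $c_k$ lie in $[-1,4]$.

Cauchy–Schwarz gives $\sum_kL_k|x_k^\top a|\le\sqrt{a^\top\Sigma a}$. The support function of $\mathcal C$ is thus at most
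$$4\sqrt{a^\top\Sigma a}+3W\|a\|/\sqrt r\ \le\ 5\sqrt{a^\top(\Sigma+W^2I/r)a},$$
which proves $\mathcal C\subseteq\mathcal E$.

Let $\omega_r$ be the volume of the unit $r$-ball, so that $\omega_r\le2\omega_{r-1}$. Since $\operatorname{tr}\Sigma=W^2$, the AM–GM inequality gives $\operatorname{vol}\mathcal E\le\omega_r(50W^2/r)^{r/2}$. Using $t\ge W/\sqrt r$ and $\delta^2r/W^2=1/A$, we obtain
$$\mathbb P\{g\in\mathcal C\}\ge\frac{t\,\omega_{r-1}(\delta/3)^{r-1}}{\omega_r(50W^2/r)^{r/2}}\ge\frac{(450A)^{-(r-1)/2}}{2\sqrt{50}}\ge\frac1N.$$

**Case 2: $r>\Lambda^2/\epsilon$.** Here $t=\beta\le M$, so $p$ lies on the segment from $s$ to $q$. Hence $p=2\sum_kc_kL_kx_k$ for some $c\in[0,1]^n$.

Consider the modified experiment in which, given $k_j$, the coin $b_j$ equals one with probability $c_{k_j}$. Then $g$ is an average of $J$ independent vectors of mean $p$ and norm at most $2W$. By Markov's inequality, with probability at least $1/2$,
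$$\|g-p\|^2\le8W^2/J\le\delta^2/9.$$
Each outcome $(k_j,b_j)_{j=1}^J$ is at least $2^{-J}$ times as likely in the actual experiment as in the modified one. The actual probability is therefore at least $2^{-J-1}=1/N$. ∎

To finish, choose a maximal set of targets with pairwise distances greater than $2\delta/3$. The balls of radius $\delta/3$ around them are disjoint, so Lemma A.2 allows at most $N$ of them. With probability at least $1-Ne^{-P_s/N}\ge1-\xi$, each ball contains some $Y_h$. Let $\mathcal I$ contain one such index per ball.

Every target is then within $\delta$ of some $Y_h$ with $h\in\mathcal I$. If $M(\lambda)\le\beta$, then (2.4) is trivial. Otherwise, $\lambda$ or $-\lambda$ belongs to an admissible pair, and (2.4) follows from Lemma A.1 and (A.3). These also give $\|a_h\|\ge\beta/4$ for $h\in\mathcal I$. ∎

### A.2. Proof of Theorem 2.1

Assume (2.4). Let $H$ have columns $(X\bar a_h)_+$ for $h\in\mathcal I$, and consider
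$$p_H=\min_\alpha\ \ell(H\alpha)+\beta\|\alpha\|_1.\tag{A.4}$$
Since $\bar a_h\in\mathcal K_{D_h}$, we have $p_s^\star\le p_H$, even if (2.2) uses only the patterns in $\mathcal I$.

The objective of (A.4) is coercive, so it has a minimizer $\alpha$. The optimality conditions provide $\lambda\in-\partial\ell(H\alpha)$ with
$$\|H^\top\lambda\|_\infty\le\beta,\qquad\lambda^\top H\alpha=\beta\|\alpha\|_1.$$
Comparison with $\alpha=0$ gives $\|\alpha\|_1\le\ell(0)/\beta$. Thus $H\alpha$ lies in the box of Section 2.2, and $|\lambda_k|\le L_k$. By (2.4), $M(\lambda)\le(1+\epsilon)\beta$.

For any ANN with output $\hat y$ and path norm $B$, convexity gives
$$\ell(\hat y)\ge\ell(H\alpha)-\lambda^\top(\hat y-H\alpha)=p_H-\lambda^\top\hat y\ge p_H-(1+\epsilon)\beta B.$$
Taking an optimal ANN yields $p_H\le(1+\epsilon)p^\star$. The event (2.4) and the set $\mathcal I$ depend on the loss and labels only through the $L_k$, which proves the remaining claims. ∎

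### A.3. Proof of Theorem 3.1

Set $B_0=\ell(0)/\beta$. If $\ell(0)=0$, the zero ANN is optimal, so assume $\ell(0)>0$.

In case (b), smoothness and non-negativity give $\|\nabla\ell(\hat y)\|^2\le2\mu\ell(\hat y)$. Hence
$$\sum_k|\nabla_k\ell(\hat y)|\,\|x_k\|\le\Lambda\beta\quad\text{whenever }\ell(\hat y)\le\ell(0).\tag{A.5}$$
In both cases, the subgradient inequality at zero shows that every ANN satisfies $\ell(\hat y)\ge\ell(0)-\Lambda\beta B$. Therefore
$$p^\star\ge\ell(0)/\Lambda.\tag{A.6}$$

**Computing the gates.** Run Gram–Schmidt on the rows of $X$, stopping if more than $\Lambda^2/\epsilon$ basis vectors appear. This selects the branch of Step 1. In the first branch, a Cholesky factorization in this basis lets us sample from $\mathcal E$. The preprocessing and each draw cost at most $nd(\Lambda/\epsilon)^{O(1)}$.

A linear function can be minimized over $\mathcal Z$ in time $O(nd)$, and $\mathcal Z$ has diameter at most $W$. After $j$ Frank–Wolfe steps on $\frac12\|g-s\|^2$, the objective error is at most $2W^2/(j+2)$ [10, Theorem 1]. By strong convexity, $O(\Lambda^4/\epsilon^2)$ steps determine $a_h$ within $\eta=\epsilon\beta/(32\Lambda)$.

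For $h\in\mathcal I$, this changes $\bar a_h$ by at most $2\eta/\|a_h\|\le8\eta/\beta$. Since $\phi_\lambda$ is $W$-Lipschitz, its value changes by at most $\epsilon\beta/4$. As $\frac1{1+\epsilon}-\frac\epsilon4\ge\frac1{1+2\epsilon}$, the computed gates satisfy
$$M(\lambda)\le(1+2\epsilon)\max\Big\{\beta,\ \max_h|\phi_\lambda(\bar a_h)|\Big\}\quad\text{whenever }|\lambda_k|\le L_k\text{ for all }k.\tag{A.7}$$

**Case (a).** Build $H$ from all computed gates, with $P_s=\lceil N\log(N/\xi)\rceil$. The argument of Appendix A.2 gives $p_H\le(1+2\epsilon)p^\star$. Moreover, $p_H$ is the minimum of
$$\ell\big(B_0H(\pi^+-\pi^-)\big)+\beta B_0\mathbf 1^\top(\pi^++\pi^-)$$
over probability vectors $(\pi^+,\pi^-,\pi^0)\in\mathbb R^{2P_s+1}$.

The subgradient entries of this function are at most $2\Lambda\ell(0)$ in absolute value. After $T$ steps, entropic mirror descent [3] therefore has error at most $2\Lambda\ell(0)\sqrt{2\log(2P_s+1)/T}$. By (A.6), this is at most $\epsilon p^\star$ for $T=\lceil8\Lambda^4\epsilon^{-2}\log(2P_s+1)\rceil$. Each step costs $O(nP_s+nd)$, which gives the stated time.

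**Case (b).** We resample in every round, as in [2, Appendix B], within a Frank–Wolfe method with a multiplicative oracle, as in [1]. The state is a pair $(\hat y,B)$, where $\hat y$ is the output of a stored ANN with path norm at most $B\le B_0$. Its cost is $F=\ell(\hat y)+\beta B$. We start at $(0,0)$ and never increase $F$, so (A.5) always applies.

Let $T=\lceil4\Lambda^3/\epsilon\rceil$. Round $j=0,\dots,T-1$ proceeds as follows.

1. Set $\lambda=-\nabla\ell(\hat y)$, and choose $L_k\ge|\lambda_k|$ with $\sum_kL_k\|x_k\|=\Lambda\beta$. Compute fresh gates that satisfy (A.7) with failure probability at most $\xi/T$.
2. Among $(0,0)$ and the pairs $(\pm B_0(X\bar a_h)_+,B_0)$, select one that minimizes $f(z,b)=-\lambda^\top z+\beta b$.
3. Move a fraction $\gamma_j=2/(j+2)$ of the way to that pair, unless this increases $F$.

Suppose that no round fails. Let $(y^\circ,B^\circ)$ be the output and path norm of an optimal ANN for the regularization strength $(1+2\epsilon)\beta$. Its cost $F^\circ$ at that strength is at most $\min\{\ell(0),(1+2\epsilon)p^\star\}$. In particular, $B'=(1+2\epsilon)B^\circ\le B_0$.

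Write $\widehat M=\max\{\beta,\max_h|\phi_\lambda(\bar a_h)|\}$. The selected pair has $f=-B_0(\widehat M-\beta)$, while (A.7) gives
$$f(y^\circ,B')\ge-M(\lambda)B^\circ+\beta B'\ge-B'(\widehat M-\beta)\ge-B_0(\widehat M-\beta).$$
By convexity, the derivative of $F$ along the segment toward the selected pair is thus at most $F^\circ-F$.

Any two outputs under consideration differ by at most $2B_0\|X\|_F$. By smoothness, the error $e_j=F-F^\circ$ at the start of round $j$ obeys
$$e_{j+1}\le(1-\gamma_j)e_j+\gamma_j^2\Lambda^2\ell(0).$$
Induction gives $e_j\le4\Lambda^2\ell(0)/(j+2)$ for $j\ge1$. Hence $e_T\le\epsilon p^\star$ by (A.6). The algorithm computes $T\lceil N\log(NT/\xi)\rceil$ gates in total, which gives the stated time. ∎

### A.4. Proofs of Theorems 4.1 and 4.2

Take $d=r$, $\beta=1/\Lambda$, and $\beta'=(1+2\epsilon)\beta\le2/\Lambda$. For unit vectors, let $\operatorname{dist}(u,\theta)=\min\{\|u-\theta\|,\|u+\theta\|\}$, which satisfies the triangle inequality. We first turn sharply peaked dual functions into hard instances.

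**Lemma A.3.** *Let $x$ be a random vector in $\mathbb R^r$ with $\mathbb E\|x\|<1$. Let $\Theta$ be a finite set of unit vectors, and let $0<\rho\le2$. Suppose that each $\theta\in\Theta$ has a measurable $\psi_\theta:\mathbb R^r\to[-1,1]$ for which $\Phi_\theta(u)=\mathbb E[\psi_\theta(x)(x^\top u)_+]$ satisfies*
$$\Phi_\theta(\theta)=\beta',\qquad|\Phi_\theta(u)|\le\beta\ \text{ for unit }u\text{ with }\operatorname{dist}(u,\theta)\ge\rho.\tag{A.8}$$
*Then there is a matrix $X$ of rank $r$, with mean row norm at most one, such that:*

*(i) Any two unit vectors in one cone $\mathcal K_D$ are at distance at most $\rho$.*

*(ii) If $\theta\in\Theta$ and $p_s^\star\le(1+\epsilon)p^\star$ for the labels $y=(X\theta)_+$, then some selected cone contains a unit vector $u$ with $\operatorname{dist}(u,\theta)<\rho$.*

*Proof.* Include a finite $(\rho/4)$-net of the unit sphere among the rows. This net spans $\mathbb R^r$. If unit vectors satisfy $\|u-u'\|>\rho$, take a net point within $\rho/4$ of $(u-u')/\|u-u'\|$. It has positive inner product with $u$ and negative inner product with $u'$. This proves (i).

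Let the remaining rows be $n_0$ independent copies of $x$, and let $n$ be the total number of rows. As $n_0\to\infty$, the mean row norm tends to $\mathbb E\|x\|$ almost surely. The functions $\frac1n\sum\psi_\theta(x_k)(x_k^\top u)_+$, summed over the random rows, converge to $\Phi_\theta$ on a countable dense set and have bounded Lipschitz constants. The convergence is therefore uniform on the sphere. Fix a realization with mean row norm at most one and uniform error at most $\epsilon\beta/4$ for every $\theta$.

Given $\theta$, set $\lambda_k=\psi_\theta(x_k)/((1+\epsilon/4)n)$ on the random rows and $\lambda_k=0$ on the net. Suppose that no selected cone contains a vector as in (ii). Then $|\phi_\lambda(u)|\le\beta\|u\|$ on all selected cones. Since $\frac1n\|\hat y-y\|_1\ge\lambda^\top(y-\hat y)$, it follows that
$$p_s^\star\ge\lambda^\top y=\phi_\lambda(\theta)\ge\frac{1+7\epsilon/4}{1+\epsilon/4}\,\beta>(1+\epsilon)\beta.$$
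The single neuron $\theta$ fits the labels exactly, so $p^\star\le\beta$. This proves (ii). ∎

We use three constructions. Below, $G\sim\mathcal N(0,I_r)$, $c=u^\top\theta$, and $s=\sqrt{1-c^2}$. Note that $\operatorname{dist}(u,\theta)\ge\rho$ implies $|c|\le1-\rho^2/2$ and $s^2\ge\rho^2/2$. In each construction, $\mathbb E\|x\|<\sqrt{\mathbb E\|x\|^2}\le1$.

**Construction 1 (smooth peak).** Assume $\Lambda\ge21\sqrt r$, and set $\tau^2=\sqrt{2\pi r}\,\beta'\le1/4$. For any unit $\theta$, take $x=G/\sqrt r$ and $\psi_\theta=f(\theta^\top G)$, where
$$f(z)=(z^2/\tau^2-1)\exp\big(z^2/2-z^2/(2\tau^2)\big).$$
With $w=z^2/\tau^2$, we have $|f|\le|w-1|e^{-3w/8}\le1$.

Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density. Then $f\varphi_1=\tau^3\varphi_\tau''$. For $s>0$, the second derivative of $z\mapsto\mathbb E(cz+sG_1)_+$ is $c^2\varphi_s(cz)$. Two integrations by parts give
$$\Phi_\theta(u)=\frac{\tau^3c^2}{\sqrt r}\int\varphi_\tau(z)\varphi_s(cz)\,dz=\frac{\beta'c^2}{\sqrt{c^2+s^2/\tau^2}}.$$
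The last expression extends to $s=0$ by continuity. It lies between $0$ and $\beta'/\sqrt{1+s^2/\tau^2}$. Since $(1+2\epsilon)^2\le1+6\epsilon$, (A.8) holds with $\rho=\tau\sqrt{12\epsilon}$.

**Construction 2 (linear function).** Assume $\Lambda\ge8$, and let $\theta=(\theta_1,w)$ be a unit vector with $\|w\|\le\Lambda/(42\sqrt r)$. Take $x=\Gamma G$, where $\Gamma^2=\operatorname{diag}(\frac12,\frac1{2r},\dots,\frac1{2r})$. Set $b=\sqrt{2\pi}\,\beta'\,\Gamma^{-1}\theta$. Then
$$\|b\|^2\le16\pi(1+r\|w\|^2)/\Lambda^2\le16\pi\big(\tfrac1{64}+\tfrac1{1764}\big)<1.$$
Take $\psi_\theta=\|b\|\operatorname{sgn}(b^\top G)$. This function is odd, so
$$\Phi_\theta(u)=\tfrac12\mathbb E[\psi_\theta\,x^\top u]=b^\top\Gamma u/\sqrt{2\pi}=\beta'c.$$
Thus (A.8) holds with $\rho=2\sqrt\epsilon$.

**Construction 3 (kink).** Assume $\Lambda\ge11\sqrt r$, and set $\theta=e_1$ and $\tau=2\sqrt{2\pi r}\,\beta'\le1$. Take $x=(b\tau G_1,G_2,\dots,G_r)/\sqrt r$, where $b$ is an independent fair 0/1 coin. Let $\psi_\theta=-1$ when the first coordinate of $x$ vanishes, and $\psi_\theta=1$ otherwise. Then
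$$0\le\Phi_\theta(u)=\frac{\sqrt{\tau^2c^2+s^2}-s}{2\sqrt{2\pi r}}\le\frac{\beta'}{1+s/\tau}.$$
Thus (A.8) holds with $\rho=3\epsilon\tau$.

*Proof of Theorem 4.1.* For $\kappa\le1/2$, take a maximal set of points $w$ in the radius-$\kappa$ ball of $\mathbb R^{r-1}$ with pairwise distances greater than $4\rho$. Let $\Theta$ consist of the vectors $(\sqrt{1-\|w\|^2},w)$. Comparing volumes gives $|\Theta|\ge(\kappa/(4\rho))^{r-1}$. Distinct members satisfy $\operatorname{dist}(\theta,\theta')>4\rho$, because $\|\theta-\theta'\|\ge\|w-w'\|$ and $\|\theta+\theta'\|\ge\sqrt3>\|w-w'\|$.

By Lemma A.3(i), one cone can meet condition (ii) for at most one $\theta$. The rule has the same output distribution for all labels. Its success probabilities over $\Theta$ therefore sum to at most $P_s$, and so $P_s\ge|\Theta|/2$.

If $\Lambda\ge21\sqrt r$, Construction 1 with $\kappa=1/2$ gives
$$|\Theta|\ge(768\epsilon\tau^2)^{-(r-1)/2}\ge(A/4000)^{(r-1)/2}.$$
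Otherwise, Construction 2 with $\kappa=\Lambda/(42\sqrt r)$ gives
$$|\Theta|\ge\big(\Lambda^2/(336^2\epsilon r)\big)^{(r-1)/2}\ge(A/336^2)^{(r-1)/2}.$$
This proves the first claim with $c_1=336^{-2}$.

For the second claim, let $c_2=c_1^2/e^4$ and $r'=\lfloor c_2\Lambda^2/\epsilon\rfloor\le r$. The claim is trivial if $r'<2$. Otherwise, the value of $A$ at rank $r'$ is at least $c_2^{-1/2}=e^2/c_1$. The first claim at rank $r'$ then gives $P_s\ge\frac12e^{r'-1}\ge\exp(c_2\Lambda^2/\epsilon-3)$. ∎

*Proof of Theorem 4.2.* Apply Lemma A.3 with $\Theta=\{e_1\}$. Each gate lies in its own cone, so success requires $\operatorname{dist}(\bar a_h,e_1)\le2\rho$ for some $h$. The sine $s$ of the angle between that gate and $e_1$ is then at most $2\rho$.

For a Gaussian gate, $s^2$ has density proportional to $z^{(r-3)/2}(1-z)^{-1/2}$ on $(0,1)$. The second factor is increasing, so rescaling $z$ shows that $\mathbb P\{s\le s_0\}\le s_0^{r-1}$. A union bound gives $P_s\ge\frac12(2\rho)^{-(r-1)}$. Construction 2 has $2\rho=4\sqrt\epsilon$, and Construction 3 has $2\rho\le61/A$. ∎

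The same bounds hold if repeated patterns are redrawn, as in [2]. Indeed, refining the net in Lemma A.3 makes a repetition among $P_s$ draws arbitrarily unlikely.

### A.5. Proof of Theorem 4.4

Take an instance of Hypothesis 4.3 with edge set $E$. We may assume that $V$ is large and $0\le\chi\le\Delta V/2$. Fix an integer constant $K\ge\max\{2,\Delta^2/\gamma\}$ and an integer $R\in[\sqrt V,V]$.

The data lie in $\mathbb R^{V+1}$, with basis $e_0,\dots,e_V$. The rows are:

- $\pm Ke_i$ for each vertex $i$;
- $\pm(e_i-e_j)$ for each edge $ij$;
- $V$ copies of $(R/V)e_0$.

Thus $n\le(3+\Delta)V$. All labels equal one, so $\ell(\hat y)=\sum_k(1-\hat y_k)_+$ and $L_k=1$. Put $Q=R^2+K^2V+4K\chi$, and choose a rational $\beta$ of polynomial bit length with
$$Q+\Delta^2V\le\beta^2\le Q+2\Delta^2V.$$

The function $\phi_{\mathbf 1}$ is the support function of $\mathcal Z$. This zonotope is the convex hull of the points $(0,K\sigma+b)$ and $(R,K\sigma+b)$, where $\sigma\in\{\pm1\}^V$ and $b=\sum_{ij\in E}\pm(e_i-e_j)$. We have $\|b\|_\infty\le\Delta$ and $\sigma^\top b\le2\operatorname{cut}(\sigma)$. For each $\sigma$, suitable signs in $b$ give equality in the latter bound.

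**Maximum cut at most $\chi$.** Every listed point has squared norm at most $Q+\Delta^2V$, so $M(\mathbf 1)\le\beta$. Every ANN therefore costs at least $n-\mathbf 1^\top\hat y+\beta B\ge n$.

**Maximum cut at least $\chi+\gamma V$.** Some $u=(R,K\sigma+b)\in\mathcal Z$ has $\|u\|^2\ge Q+4\Delta^2V$, and $\phi_{\mathbf 1}(u)\ge\|u\|^2$. Set $\alpha=V/(K(K+\Delta)R^2)$. For every row,
$$x_k^\top u\le\max\{R^2/V,\ K(K+\Delta)\}\le1/\alpha.$$
The neuron $(u,\alpha)$ thus stays in the linear part of the hinge loss, and
$$p^\star\le n-\alpha\|u\|(\|u\|-\beta)\le n-\tfrac\alpha2(\|u\|^2-\beta^2)\le n-\alpha\Delta^2V\le(1-2\epsilon)n,$$
where $\epsilon=\alpha\Delta^2/(2(3+\Delta))$.

A $(1+\epsilon)$-optimal ANN therefore costs less than $n$ exactly in the second case. With constants depending only on $\Delta$ and $\gamma$, we have $W=\Theta(V)$, $\beta=\Theta(R)$, and $\epsilon=\Theta(V/R^2)$. Hence $\Lambda^2/\epsilon=\Theta(V)$, and a sufficiently small $c_3$ would contradict Hypothesis 4.3. The choice $R=V$ gives $\Lambda=\Theta(1)$. The choice $R=\lceil\sqrt V\rceil$ gives $\epsilon=\Theta(1)$, which may be lowered to a fixed constant. ∎
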